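# The price of improved Wald inference: sharp thresholds in smooth parametric models, with application to MCP-Mod for time-to-event endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

The MCP-Mod approach to dose finding receives an estimate and a variance and treats them as a normal observation. Bias and covariance corrections have been proposed to improve this input. We determine how far any such correction can go, for one contrast in a smooth parametric model with $n$ independent replicates and a compact parameter set.

The estimate and variance may be arbitrary and randomized, but the variance may exceed the usual one by at most a factor $1+\varepsilon$. The error is the worst-case distance between the distribution function of the Wald statistic and the normal one, plus the probability of exceeding this cap. Let $\gamma_*>0$ be the largest absolute skewness coefficient of the contrast. We show that there are universal constants $x_1=0$, $x_2=1/2$, $x_3=1+\sqrt7/2,\dots$, increasing to infinity, such that the smallest error has exact order $n^{-(k+1)/3}$ when $n\varepsilon^3/\gamma_*^2$ is fixed strictly between $x_k$ and $x_{k+1}$. For $\varepsilon=o(n^{-1/3})$ its exact order is $\min\{n^{-1/2},(n\varepsilon)^{-1}\}$. For type I censored Weibull data with known shape, we obtain an MCP-Mod input of any prescribed order of accuracy on the variance-stabilized scale.

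## 1 Introduction

A phase II dose-finding study has to detect a dose-response signal and then locate a useful dose. The MCP-Mod approach of Bretz et al. [1] does both. Pinheiro et al. [2] carried it over to general parametric models by reducing the data to estimates and a covariance matrix, which are then analyzed by normal theory. The operating characteristics of the study therefore depend on how close to normal this input is.

Diniz, Gallardo and Magalhães [3] considered this issue for censored Weibull data with few subjects per dose. They combined the bias corrections of Cox and Snell [4] and Firth [5] with second-order covariance matrices [6], and compared five strategies by simulation. Benussi et al. [7] have since studied Wald inference with median bias reduction, and Pin et al. [8] replaced the normal reference distribution in MCP-Mod by a randomization distribution. These works leave a basic question open: how accurate can a Wald statistic be made by changing the estimate and its variance, and at what cost?

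The first obstacle is classical. The usual Wald statistic has skewness of order $n^{-1/2}$ [9], which is governed by the third derivative of the log-likelihood [10, 11] and is unchanged by the usual bias corrections. It can be removed by transforming the statistic [12] or by using a modified likelihood root [13], but the result is no longer an estimate with a variance. Hirukawa et al. [14] give a second-order convolution theorem for a class of regular estimators. Closest in spirit are Mammen [15], who measured the information in additional observations, and Lou et al. [16], who used randomization to turn certain location models into nearly normal ones with larger variance. We know of no earlier result giving the optimal accuracy of a Wald statistic for a given increase in variance.

Our goal is to find this optimal accuracy for a scalar contrast in smooth models with independent replicates. Accuracy is required at all one-sided levels and uniformly over a compact parameter set. The increase in variance is capped sample by sample, and randomization is allowed. If the largest absolute skewness coefficient $\gamma_*$ is positive, the answer has three parts.

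1. No correction that increases the variance by a relative amount $O(n^{-1/2})$ improves on the error $n^{-1/2}$.
2. Error $O(n^{-1})$ becomes possible at the relative increase $\{\gamma_*^2/(2n)\}^{1/3}$, and this constant is sharp. At any fixed fraction of this increase, the best error has order $n^{-2/3}$.
3. Infinitely many further thresholds follow, each of which improves the error by a factor $n^{-1/3}$. They depend on the model only through $\gamma_*$.

Thus each order of accuracy beyond $n^{-2/3}$ costs the equivalent of an explicit multiple of $n^{2/3}$ observations.

Section 2 describes the models, and Section 3 defines the error of an input to MCP-Mod. Section 4 states the main results, Section 5 applies them to dose finding, and Section 6 discusses their scope. The proofs of the results in Section 4 are in the supplemental material.

## 2 Weibull distribution and smooth models

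Let a survival time $T$ satisfy $P(T>t)=\exp\{-(te^{-\mu})^{1/\sigma}\}$. Under type I censoring at a known time $L\in(0,\infty]$, we observe $y=\log\min(T,L)$ and $\delta=1\{T\le L\}$. For known $\sigma$, the log-likelihood is $\ell=\delta(y-\mu)/\sigma-\exp\{(y-\mu)/\sigma\}$, up to a term free of $\mu$. Put $\zeta=(Le^{-\mu})^{1/\sigma}$, and let $w=1-e^{-\zeta}$ be the probability of an event. Then

$$
-E\,\ell''=w/\sigma^2,\qquad E\,\ell'''=w/\sigma^3. \tag{1}
$$

A study with $n$ subjects per dose consists of $n$ independent replicates, each with one subject on every dose.

More generally, let $X_1,\dots,X_n$ be independent with common positive density $p_\theta$, and write $\ell_\theta=\log p_\theta$. The true parameter lies in a compact rectangle $\Theta\subset\mathbb R^p$ with nonempty interior, contained in the interior of a compact rectangle $\Theta'$. We assume the following.

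**(A1)** The function $\ell_\theta(x)$ is infinitely differentiable in $\theta$ near $\Theta'$. With $M_r(x)=\sup_{\theta\in\Theta'}\max_{1\le|\alpha|\le r}|\partial^\alpha\ell_\theta(x)|$, we have $\int(1+M_r)^s\sup_{\theta\in\Theta'}p_\theta<\infty$ for all $r$ and $s$.

**(A2)** On $\Theta'$ the parameter is identifiable, and the Fisher information $I(\theta)$ of one replicate is positive definite.

These conditions hold for the Weibull dose model, with known or unknown shape, and for binomial, Poisson and negative binomial responses away from the boundary. The data may be discrete.

The parameter of interest is $\psi=\mathbf c^\top\theta$, with $\mathbf c\neq0$. Let $\hat\theta$ be a maximum likelihood estimator (MLE) over $\Theta'$. Put $\hat\psi=\mathbf c^\top\hat\theta$ and $v(\theta)=\mathbf c^\top I(\theta)^{-1}\mathbf c$. The classical variance and Wald statistic are

$$
\hat S=v(\hat\theta)/n,\qquad W_0=(\hat\psi-\psi)/\hat S^{1/2}.
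$$

With $u=I(\theta)^{-1}\mathbf c/v(\theta)^{1/2}$, define the skewness coefficient by

$$
\gamma(\theta)=-E_\theta\,\partial^3\ell_\theta[u,u,u],\qquad \gamma_*=\max_{\theta\in\Theta}|\gamma(\theta)|. \tag{2}
$$

## 3 MCP-Mod general approach

### 3.1 MCP-step and Mod-step

The input to MCP-Mod is a vector $\mathbf Y$ of estimated responses and a covariance matrix $\mathbf S$. The MCP-step computes $\max_m\mathbf c_m^\top\mathbf Y/(\mathbf c_m^\top\mathbf S\mathbf c_m)^{1/2}$ over the candidate contrasts. Its critical value is the one that would be exact if $\mathbf Y$ were normal with known covariance $\mathbf S$. The Mod-step fits the candidate curves to $\mathbf Y$ by generalized least squares, selects a curve and estimates the minimum effective dose (MED).

### 3.2 Error of an input

For one contrast, an *input* is any pair of statistics $(Y,S)$ with $S>0$. It may depend on the data and on independent random numbers. Its Wald statistic is $W=(Y-\psi)/S^{1/2}$. For an allowed inflation $\varepsilon\ge0$, its error is

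$$
\mathcal E=\sup_{\theta\in\Theta}\Big[\sup_z|P_\theta(W\le z)-\Phi(z)|+P_\theta\{S>(1+\varepsilon)\hat S\}\Big]. \tag{3}
$$

The first term is the largest error in the level of a one-sided Wald test or confidence limit. Inflating the variance by $1+\varepsilon$ amounts to giving up about $n\varepsilon$ replicates. We write $\mathcal E_n(\varepsilon)$ for the infimum of (3) over all inputs. It is nonincreasing in $\varepsilon$.

## 4 Improved inference

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and bounds are asserted for all large $n$. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants.

### 4.1 Threshold constants

Define the numbers $m_j(a,g)$ and the Hankel matrices $H_k(a,g)$ by

$$
\sum_{j\ge0}m_j(a,g)\frac{t^j}{j!}=\exp\Big(\frac{at^2}{2}+\frac{gt^3}{6}\Big),\qquad H_k(a,g)=\big(m_{i+j}(a,g)\big)_{0\le i,j\le k}.
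$$

Let $x_k$ be the smallest value of $a^3$, with $a\ge0$, for which $H_k(a,1)$ is positive semidefinite.

**Lemma 1.** *The constants are finite, $0=x_1<x_2<\cdots$, and $x_k\to\infty$. The number $x_k$ is the largest value of $a^3$ at which $\det H_k(a,1)=0$. For $a>0$ and real $g$, the matrix $H_k(a,g)$ is positive definite if $a^3>x_kg^2$, and has a negative eigenvalue if $a^3<x_kg^2$.*

Table 1 lists the first values.

| $k$ | $\det H_k(a,1)$, with $x=a^3$ | $x_k$ | Error attainable above the threshold |
|---|---|---|---|
| 1 | $a$ | $0$ | $n^{-2/3}$ |
| 2 | $2x-1$ | $1/2$ | $n^{-1}$ |
| 3 | $3(4x^2-8x-3)$ | $1+\sqrt7/2\approx2.323$ | $n^{-4/3}$ |
| 4 | $36a(8x^3-40x^2-45)$ | $\approx5.207$ | $n^{-5/3}$ |

Table 1: Threshold constants and the errors given by Theorem 2.

### 4.2 Small variance corrections

**Theorem 1.** *Assume (A1), (A2) and $\gamma_*>0$. Fix $a$ with $0<a^3<\gamma_*^2/2$. Uniformly for $0\le\varepsilon\le an^{-1/3}$,*

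$$
\mathcal E_n(\varepsilon)\asymp\min\Big\{\frac1{\sqrt n},\frac1{n\varepsilon}\Big\}.
$$

### 4.3 Higher-order corrections

**Theorem 2.** *Assume (A1) and (A2). Fix an integer $k\ge1$ and $a>0$, and let $\varepsilon=an^{-1/3}$.*

*(i) If $a^3>x_k\gamma_*^2$, there is a randomized input with $S=(1+\varepsilon)\hat S$ whose Wald statistic is within $Cn^{-(k+1)/3}$ of the standard normal in total variation, uniformly in $\theta\in\Theta$.*

*(ii) If $a^3<x_{k+1}\gamma_*^2$, every input has error at least $cn^{-(k+1)/3}$.*

*In particular,*

$$
\mathcal E_n(an^{-1/3})\asymp n^{-(k+1)/3}\qquad\text{whenever}\qquad x_k\gamma_*^2<a^3<x_{k+1}\gamma_*^2.
$$

### 4.4 Improved estimator strategy

The following informal account explains the thresholds. The estimator in Theorem 2(i) is $Y=\hat\psi+\hat S^{1/2}n^{-1/6}\xi$, where the law of the noise $\xi$ depends on $\hat\theta$. The third cumulant of $W_0$ is about $\gamma/\sqrt n$. Ideally, then, $\xi$ would have variance $a$, third cumulant $-\gamma$ and no higher cumulants.

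No such law exists when $\gamma\neq0$. Its first $2k+1$ moments can nevertheless be matched if $H_k(a,-\gamma)$ is positive definite, and the next moment then contributes $(n^{-1/6})^{2k+2}$. For $k=2$ the condition is $3>1+\gamma^2/a^3$, which is Pearson's inequality between kurtosis and skewness. Part (ii) shows that no other method does better, even if $Y$ and $S$ depend irregularly on the data.

## 5 Application to dose finding

### 5.1 Contrasts of log scales

Consider the Weibull model with known $\sigma$, and let $\theta=(\mu_1,\dots,\mu_p)$ be the log scales at the $p$ doses. By (1) and (2),

$$
\gamma(\theta)=-\frac{\sum_jc_j^3/w_j^2}{\big(\sum_jc_j^2/w_j\big)^{3/2}}.
$$

For finite $L$, each $w_j$ is strictly monotone in $\mu_j$. Hence $\gamma_*>0$ for every nonzero contrast.

The five strategies in [3] move the MLE by $O(n^{-1})$ and change its variance by a relative amount $O(n^{-1})$, where for Firth's method we take the root near the MLE. By Theorem 1, every strategy of this kind has error of order at least $n^{-1/2}$. This statement concerns the whole rectangle $\Theta$, so it is compatible with good simulated performance at one null point and one level.

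For the log scale at a single dose, $\gamma^2=1/w$. If $m=n\min_\Theta w$ is the smallest expected number of events, the $k$th threshold is $\varepsilon=(x_k/m)^{1/3}$. Table 2 evaluates this asymptotic formula.

| Target error | $m=5$ | $m=10$ | $m=25$ | $m=100$ |
|---|---|---|---|---|
| $O(n^{-1})$ | 46% | 37% | 27% | 17% |
| $O(n^{-4/3})$ | 77% | 61% | 45% | 29% |

Table 2: Threshold variance inflation for one dose. These values are not finite-sample guarantees.

### 5.2 The complete procedure

The general approach leaves the scale of the response to the analyst. Suppose that $L$ is common to all doses, and take $\theta_j=g(\mu_j)$, where $g'(\mu)=w(\mu)^{1/2}/\sigma$. This does not change the hypothesis of no dose-response signal. The information now equals one, and the chain rule applied to (1) gives, at each dose,

$$
\gamma=-\frac{2w-3\zeta e^{-\zeta}}{2w^{3/2}}. \tag{4}
$$

Here $\zeta e^{-\zeta}=0$ if $L=\infty$. The coefficient (4) vanishes at a censoring rate of about 47%.

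**Corollary 1.** *Consider type I censored Weibull data with known $\sigma$, known common $L$, and $n$ subjects at each of a fixed number $p$ of doses. Let each $\mu_j$ range over the same nondegenerate compact interval, and let $\gamma_*$ be the largest absolute value of (4) there. Fix $k\ge1$ and $a>0$, and put $\mathbf S=n^{-1}(1+an^{-1/3})\,\mathrm{Id}$.*

*If $a^3>x_k\gamma_*^2$, there is a randomized vector $\mathbf Y$ whose law is uniformly within $Cn^{-(k+1)/3}$ of $N_p(\theta,\mathbf S)$ in total variation. With this input, the MCP-step at level $\alpha$ has type I error $\alpha+O(n^{-(k+1)/3})$. Its power, the model selection probabilities and the distribution of the MED estimate agree with normal theory to the same order.*

*If $a^3<x_{k+1}\gamma_*^2$, no statistic is uniformly within $o(n^{-(k+1)/3})$ of $N_p(\theta,\mathbf S)$ in total variation.*

*Proof.* Apply Theorem 2(i) independently at each dose, where $\hat S=1/n$. Total variation is subadditive over independent components and cannot increase when a procedure is applied to $\mathbf Y$. For the converse, apply Theorem 2(ii) to the first coordinate. ∎

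## 6 Concluding remarks

In smooth models with nonzero skewness, we have found the best order of accuracy of a Wald statistic for variance inflations of order at most $n^{-1/3}$, except at the thresholds themselves. The usual corrections are far too small to reach error $O(n^{-1})$, which requires giving up about $(\gamma_*^2/2)^{1/3}n^{2/3}$ replicates. This is a cost of reporting an estimate with a variance. Methods that retain the likelihood [13] are not subject to it.

The results are asymptotic, and the constructions are randomized. We do not claim that they outperform Firth's estimator with five subjects per dose. The lower bounds concern all one-sided levels together, with the variance capped as in (3). They do not cover a single level, symmetric two-sided tests, or a constraint on the average variance only. Corollary 1 uses the stabilized scale, on which $\mathbf S$ is not random. The joint behavior of several contrasts with an estimated covariance matrix is not treated here.

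## 7 Data availability

This work is theoretical and uses no data.

# Supplemental material

Put $\tau=n^{-1/6}$ and $\eta=1/100$. Let $N$ be a standard normal variable independent of everything else, let $\phi_s$ be the $N(0,s)$ density, and let $D=-d/dz$. Define $e_l(g)$ by $\sum_le_l(g)t^l=\exp(gt^3/6)$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly in $\theta\in\Theta$.

## S1 Moments

We use two classical facts [17] about a sequence $m_0=1,m_1,m_2,\dots$.

- If $(m_{i+j})_{0\le i,j\le k}$ is positive definite, then $m_0,\dots,m_{2k+1}$ are the moments of a law with $k+1$ atoms (Gaussian quadrature).
- If this holds for every $k$, the whole sequence is the moment sequence of a law (Hamburger's theorem).

For a polynomial $P$, put

$$
\mathcal L_{a,g}(P)=\big[\exp(a\partial^2/2+g\partial^3/6)P\big](0).
$$

Then $\mathcal L_{a,g}(z^j)=m_j(a,g)$. Thus $H_k(a,g)$ is the matrix of the form $P\mapsto\mathcal L_{a,g}(P^2)$ on polynomials of degree at most $k$.

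*Proof of Lemma 1.* For $g\neq0$, rescaling $z$ shows that $H_k(a,g)$ is congruent to $H_k(a|g|^{-2/3},1)$. The matrix $H_k(a,0)$ is positive definite for $a>0$. Hence $H_k(1,g)$ is positive definite for small $g$, and $x_k$ is finite. The minimum defining $x_k$ is attained by continuity.

For $s>0$, Parseval's identity for Hermite polynomials gives

$$
\mathcal L_{a+s,1}(P^2)=\sum_{j\ge0}\frac{s^j}{j!}\mathcal L_{a,1}(P_j^2),\qquad P_j(z)=E\,P^{(j)}(z+\sqrt sN).
$$

If $P\neq0$, then $P_j$ is a nonzero constant for $j=\deg P$. So semidefiniteness at $a$ implies definiteness at $a+s$. This proves the last assertion of the lemma.

We have $H_1(a,1)=\operatorname{diag}(1,a)$ and $\det H_2(a,1)=2a^3-1$. Thus $x_1=0$, and $x_k\ge x_2>0$ for $k\ge2$. By continuity, $H_k(a,1)$ is singular at $a^3=x_k$, and we have seen that it is nonsingular beyond that point.

Clearly $x_k\le x_{k+1}$. Suppose that equality holds, and put $a=x_k^{1/3}$ and $\mathcal L=\mathcal L_{a,1}$. Choose $P\ne0$ of least degree with $\mathcal L(P^2)=0$, so that $1\le\deg P\le k$. The Cauchy–Schwarz inequality gives $\mathcal L(PQ)=0$ whenever $\deg Q\le k+1$. Differentiating the generating function shows that $\mathcal L(zf)=a\mathcal L(f')+\mathcal L(f'')/2$ for every polynomial $f$. With $f=P^2$ we obtain

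$$
0=\mathcal L(P\cdot zP)=2a\mathcal L(PP')+\mathcal L(PP'')+\mathcal L(P'^2)=\mathcal L(P'^2),
$$

which contradicts the choice of $P$.

Finally, suppose that the $x_k$ are bounded. For large $a$, Hamburger's theorem then gives a law with moments $m_j(a,1)$. The series of its even moments converges everywhere, so its moment generating function is $\exp(at^2/2+t^3/6)$. This is impossible, because the logarithm of that function is not convex. ∎

## S2 Cumulants and expansions

Let $\ell^{(n)}$ be the log-likelihood of the sample. For a fixed integer $R\ge3$, put $Z=(Z_1,\dots,Z_R)$, where

$$
Z_r=n^{-1/2}\sum_{i=1}^n\{\partial^r\ell_\theta(X_i)-E_\theta\,\partial^r\ell_\theta\}.
$$

By (A1), the joint moments of the log-likelihood derivatives are smooth in $\theta$. By Rosenthal's inequality, each moment of $Z$ is bounded uniformly in $n$ and $\theta$.

**Lemma S1.** *Outside an event of negligible probability, $\hat\theta$ solves the score equation,*

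$$
|Z|\le n^\eta,\qquad n^{-1}\sum_iM_{R+1}(X_i)\le C,\qquad|\hat\theta-\theta|\le C|Z|/\sqrt n,
$$

*and*

$$
\ell^{(n)}(\vartheta)\le\ell^{(n)}(\hat\theta)-cn|\vartheta-\hat\theta|^2\quad\text{for all }\vartheta\in\Theta'. \tag{S1}
$$

*Proof.* Rosenthal's and Markov's inequalities give the first two bounds. Apply them also on a finite net in $\Theta'$, and use $M_3$ as a Lipschitz bound. It follows that $n^{-1}\{\ell^{(n)}(\vartheta)-\ell^{(n)}(\theta)\}$ and its Hessian are, uniformly in $\vartheta$, within any fixed tolerance of their expectations, outside a negligible event.

By (A2) and compactness, the expected Hessian is uniformly negative definite on a small ball of fixed radius about $\theta$. The expected difference is at most $-c$ outside that ball. Hence $\hat\theta$ lies inside the ball, where $\ell^{(n)}/n$ is strongly concave. The remaining assertions follow. ∎

The next lemma follows the method of [9]. As in [18], smoothing replaces Cramér's condition. What matters here is the form of the terms of highest degree.

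**Lemma S2.** *For each $K$ there are an integer $J\ge K$ and linear differential operators $A_{jl}$ with smooth coefficients that have the following property. If $\omega$ is smooth on $\Theta'$ and $n^{-1/2}\le s\le1$, the measure $B\mapsto E_\theta[\omega(\hat\theta)1\{W_0+\sqrt sN\in B\}]$ has density*

$$
\sum_{j=0}^J\sum_{l=0}^{3j}n^{-j/2}(A_{jl}\omega)(\theta)\,D^l\phi_{1+s}(z)+O(n^{-K}). \tag{S2}
$$

*The remainder is uniform in $z$, $s$ and $\theta\in\Theta$, and depends on $\omega$ only through bounds on finitely many derivatives. Moreover,*

$$
A_{j,3j}\,\omega=\frac{(\gamma/6)^j}{j!}\,\omega,\qquad A_{j0}1=0\ \ (j\ge1),\qquad A_{12}1=0. \tag{S3}
$$

*Proof.* Take $J=2K+2$, and take $R$ and all orders of Taylor expansion sufficiently large in terms of $K$.

*Stochastic expansion.* Work on the event of Lemma S1. Expand the score equation about $\theta$ and apply the implicit function theorem, the Jacobian being $-I(\theta)$. This expresses $\hat\theta-\theta$ as a smooth function of $(\theta,Z/\sqrt n)$ that vanishes at $Z=0$, with error $O(n^{-R(1/2-\eta)})$. Hence, with errors $O(n^{-K-2})$,

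$$
W_0=u^\top Z_1+\sum_{r\ge1}n^{-r/2}p_r(Z),\qquad\omega(\hat\theta)=\omega(\theta)+\sum_{r\ge1}n^{-r/2}\omega_r(Z).
$$

The sums are finite. The polynomials $p_r$ and $\omega_r$ are homogeneous of degrees $r+1$ and $r$, with coefficients smooth in $\theta$. Those of $\omega_r$ are linear in the derivatives of $\omega$. With $h=I^{-1}Z_1$ and $\kappa=E_\theta\,\partial^3\ell_\theta$,

$$
p_1(Z)=u^\top Z_2h+\tfrac12\kappa[u,h,h]+\tfrac12(u^\top Z_1)(\partial_hI)[u,u]. \tag{S4}
$$

*Fourier transform.* Let $|t|\le n^{1/3}$. Then $t\sum_rn^{-r/2}p_r(Z)=O(n^{2\eta-1/6})$. In $E_\theta[\omega(\hat\theta)e^{itW_0}]$ we may therefore replace the corresponding exponential factor by a Taylor polynomial, with error $O(n^{-K-1})$. The exceptional event contributes a negligible amount, by the Cauchy–Schwarz inequality.

We are left with terms $E_\theta[Z^\alpha e^{itu^\top Z_1}]$. These are derivatives of the characteristic function $\exp\{n\Lambda(\cdot/\sqrt n)\}$ of $Z$, where $\Lambda$ is smooth near zero, uniformly in $\theta$. For $n^\eta\le|t|\le n^{1/3}$ they are bounded by a polynomial in $t$ times $e^{-t^2/4}$, and so are negligible. For $|t|\le n^\eta$ we expand $\Lambda$. Altogether,

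$$
E_\theta[\omega(\hat\theta)e^{itW_0}]=e^{-t^2/2}\sum_{j\le J}\sum_ln^{-j/2}(it)^l(A_{jl}\omega)(\theta)+O(n^{-K-1}). \tag{S5}
$$

*Terms of highest degree.* Give $t$ weight $1$ and $n^{-1/2}$ weight $-3$. Let $b=\operatorname{Cov}(Z,u^\top Z_1)$, and let subscripts $u$ denote derivatives in the direction $u$. The ratio $E[Z^\alpha e^{itu^\top Z_1}]/E[e^{itu^\top Z_1}]$ expands as $(itb)^\alpha$ plus terms of lower weight.

Thus $itn^{-r/2}p_r(Z)$ contributes weight at most $2-2r$, and $n^{-r/2}\omega_r(Z)$ contributes at most $-2r$. The cumulant of order $r+2$ of $u^\top Z_1$ contributes weight $2-2r$. Every term of the polynomial in (S5) therefore has weight at most zero, which means $l\le3j$. The terms of weight zero are those of

$$
\omega(\theta)\exp\big[n^{-1/2}(it)^3\{E\ell_u^3/6+p_1(b)\}\big].
$$

At $Z=b$ we have $h=u$ and $u^\top Z_2u=E\ell_{uu}\ell_u$. Also $(\partial_uI)[u,u]=-E\ell_{uuu}-E\ell_{uu}\ell_u$. Hence (S4) gives $p_1(b)=E\ell_{uu}\ell_u/2$. Bartlett's identity $E\ell_u^3+3E\ell_{uu}\ell_u=-E\ell_{uuu}=\gamma$ now yields the first formula in (S3).

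For $\omega=1$, every correction term contains a factor $t$. The term of order $n^{-1/2}$ is odd in $t$, because $p_1$ is a quadratic form. This gives the other two formulas.

*Inversion.* Multiply (S5) by $e^{-st^2/2}$ and invert the Fourier transform. The range $|t|>n^{1/3}$ is negligible because $s\ge n^{-1/2}$. This proves (S2). ∎

The lower bounds use a posterior expansion of the type in [19]. The passage from such expansions to frequentist statements goes back at least to [20].

Fix $\theta_0$ in the interior of $\Theta$, and put $\gamma_0=\gamma(\theta_0)$. Draw $\theta$ from $N_p(\theta_0,(\log n)^{-2}\mathrm{Id})$ conditioned on $\Theta$, and then draw the sample from $P_\theta$. Where $\hat I=-\partial^2\ell^{(n)}(\hat\theta)/n$ is positive definite, put

$$
\tilde v=\mathbf c^\top\hat I^{-1}\mathbf c,\qquad U=\sqrt n(\hat\psi-\psi)/\tilde v^{1/2},\qquad\Delta=|\tilde v/v(\hat\theta)-1|.
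$$

**Lemma S3.** *For each $J\ge2$ there is a set $\mathcal G$ of samples, with complement of negligible probability, such that $E(\Delta^2;\mathcal G)\le C/n$ and the following hold uniformly on $\mathcal G$.*

*(a) $\Delta\le Cn^{\eta-1/2}$.*

*(b) Up to an $L^1$ error $O(n^{-J/2})$, the posterior density of $U$ is $\sum_{l=0}^{3J}\tau^lb_lD^l\phi_1$, where $b_l=e_l(\gamma_0)+o(1)$.*

*(c) Up to an $L^1$ error $O(n^{-0.9})$, it is a translate of $\phi_1+\hat\gamma D^3\phi_1/(6\sqrt n)$, where $\hat\gamma=\gamma_0+o(1)$.*

*Proof.* Take $R=J+2$, and put $\hat\kappa=\partial^3\ell^{(n)}(\hat\theta)/n$. Let $\mathcal G$ consist of the samples that satisfy (S1), the bound on $\sum_iM_{R+1}(X_i)$, and

$$
|\hat\theta-\theta_0|\le2(\log n)^{-1/4},\qquad|\hat I-I(\hat\theta)|+|\hat\kappa-\kappa(\hat\theta)|\le Cn^{\eta-1/2}.
$$

The prior probability of $|\theta-\theta_0|>(\log n)^{-1/4}$ is negligible. On the event of Lemma S1, both differences in the last inequality are $O(|Z|/\sqrt n)$. This gives the probability of $\mathcal G$, part (a), and the bound on $E(\Delta^2;\mathcal G)$.

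Let $h=\sqrt n(\theta-\hat\theta)$. By (S1), the posterior mass of $|h|>n^\eta$ is negligible on $\mathcal G$. For $|h|\le n^\eta$, the log posterior density is, up to a constant,

$$
-\tfrac12h^\top\hat Ih+\sum_{r=1}^Jn^{-r/2}q_r(h)+O(n^{-(J+1)/2}|h|^{J+3}).
$$

Here $q_r$ has degree at most $r+2$ and coefficients $O(\log^2n)$, and $q_1$ is $\hat\kappa[h,h,h]/6$ plus a linear term.

Expanding the exponential gives the $N_p(0,\hat I^{-1})$ density times $1+\sum_{j=1}^Jn^{-j/2}P_j(h)$, with $L^1$ error $O(n^{-J/2})$. The polynomial $P_j$ has degree at most $3j$, and its coefficients are bounded by a power of $\log n$. Its part of degree $3j$ is $(\hat\kappa[h,h,h]/6)^j/j!$. Since $P_1$ is odd, the normalizing factor is $1+O(n^{-0.9})$.

Under this normal law, $h=-\hat uU+h^\perp$, where $\hat u=\hat I^{-1}\mathbf c/\tilde v^{1/2}$ and $h^\perp$ is independent of $U$. Integrating out $h^\perp$ turns $P_j$ into a polynomial in $U$ of degree at most $3j$. Its coefficient of $U^{3j}$ is $(\hat\gamma/6)^j/j!$, where $\hat\gamma=-\hat\kappa[\hat u,\hat u,\hat u]=\gamma_0+o(1)$.

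Write these polynomials in the Hermite basis. Since $n^{-j/2}=\tau^{3j}$, a term of degree $l<3j$ contributes $o(1)$ to $b_l$. This proves (b). The term $j=1$ involves only $D\phi_1$ and $D^3\phi_1$. A translation of size $O(n^{-1/2}\log^2n)$ absorbs the first of these, which proves (c). ∎

## S3 Details about corrections

Suppose that a probability density has the form $f=\phi_s+r_1+r_2$, with $1\le s\le2$ and $\|r_2\|_\infty=O(n^{-K})$. Integrating $(\phi_s-f)_+$ separately over $|z|\le\log n$ and its complement gives

$$
\mathrm{TV}(f,\phi_s)\le\|r_1\|_1+O(n^{-K}\log n). \tag{S6}
$$

For large $K$ we may therefore ignore the remainder in (S2).

### S3.1 Proof of Theorem 2(i)

Choose $0<a_0<a$ with $a_0^3>x_k\gamma_*^2$, and put $s=(a-a_0)\tau^2$. We take

$$
Y=\hat\psi+\hat S^{1/2}(\tau V+\sqrt sN),\qquad S=(1+\varepsilon)\hat S.
$$

Given the data, $V$ takes finitely many fixed values $z_h$ with probabilities $\pi_h(\hat\theta)$. The functions $\pi_h$ will be smooth, with derivatives bounded uniformly in $n$. We must show that $W_0+\tau V+\sqrt sN$ is close to $N(0,1+\varepsilon)$.

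*The moment equations.* Put $\nu_i=\sum_h\pi_hz_h^i$, so that $\nu_0=1$. Put also $A_l^\tau=\sum_{j:\,l\le3j\le3J}\tau^{3j-l}A_{jl}$. This is a polynomial in $\tau$, and by (S3) its constant term is multiplication by $e_l(\gamma)$.

Apply (S2) to each $\pi_h$, translate by $\tau z_h$, and expand the translation by Taylor's formula in $L^1$. Up to an $L^1$ error $O(\tau^{2k+2})$, the density of $W_0+\tau V+\sqrt sN$ is

$$
\sum_{r=0}^{2k+1}\tau^r\Big(\sum_{l+i=r}\frac{A_l^\tau\nu_i}{i!}\Big)(\theta)\,D^r\phi_{1+s}.
$$

Up to the same error, $\phi_{1+\varepsilon}$ equals $\sum_{r\le2k+1}\tau^rm_r(a_0,0)D^r\phi_{1+s}/r!$. The terms with $r=0$ agree by (S3). It is thus enough to arrange that, uniformly on $\Theta$,

$$
\sum_{l+i=r}\frac{A_l^\tau\nu_i}{i!}=\frac{m_r(a_0,0)}{r!}+O(\tau^{2k+2}),\qquad1\le r\le2k+1. \tag{S7}
$$

Write $\nu_i=\sum_{q=0}^{2k+1}\tau^q\nu_{iq}$ for $1\le i\le2k+1$, and equate powers of $\tau$. At order zero, the system is triangular with constant nonzero diagonal. Multiplying generating functions shows that its solution is $\nu_{i0}=m_i(a_0,-\gamma)$. At order $q$, the same triangular matrix acts on $(\nu_{iq})_i$, and the other terms are smooth functions already determined. So (S7) has a smooth solution with

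$$
\nu_i(\theta)=m_i(a_0,-\gamma(\theta))+O(\tau).
$$

*Realizing the moments.* Let $\mathcal O\subset\mathbb R^{2k+1}$ be the open set of vectors $(\nu_1,\dots,\nu_{2k+1})$ for which $(\nu_{i+j})_{0\le i,j\le k}$ is positive definite. By Lemma 1, as $\theta$ ranges over a small closed neighborhood of $\Theta$, the vectors $(m_i(a_0,-\gamma(\theta)))_i$ form a compact set $\mathcal K\subset\mathcal O$.

Cover $\mathcal K$ by the interiors of finitely many simplices with vertices in $\mathcal O$. Represent each vertex by Gaussian quadrature, and let $\{z_h\}$ be the set of all atoms used. Then $\mathcal K$ lies in the interior of the convex hull of the points $(z_h,z_h^2,\dots,z_h^{2k+1})$.

The exponential family on $\{z_h\}$ with these sufficient statistics has a mean map that is a diffeomorphism onto that interior. For large $n$, it supplies smooth probabilities $\pi_h(\theta)$ with the required moments on the neighborhood. Extend them to $\Theta'$ by mixing with the uniform distribution through a fixed smooth cutoff that leaves them unchanged near $\Theta$. Their derivatives are bounded uniformly in $n$. By (S6), the total variation error is $O(\tau^{2k+2})=O(n^{-(k+1)/3})$. ∎

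### S3.2 Upper bound in Theorem 1

Let $\beta=A_{11}1$, and let $A\ge2$ be a large constant. First suppose that $A/\sqrt n\le\varepsilon\le an^{-1/3}$. Put

$$
\rho=\frac{A}{\varepsilon\sqrt n}\le1,\qquad q=\frac{\varepsilon}{20\rho^2}=\frac{n\varepsilon^3}{20A^2}.
$$

Define smooth functions $g_1$ and $g_2$ of the parameter by

$$
g_1+2g_2=-10\beta\rho^2/A,\qquad g_1+8g_2=-10\gamma/A.
$$

For large $A$ we have $|g_1|,|g_2|\le1$ and $q\le1/4$. Let $V$ equal $\pm\rho$ with probabilities $q\{1\pm g_1(\hat\theta)\}$, equal $\pm2\rho$ with probabilities $q\{1\pm g_2(\hat\theta)\}$, and equal zero otherwise. Its first three moments are $-\beta/\sqrt n$, $\varepsilon/2$ and $-\gamma/\sqrt n$, evaluated at $\hat\theta$.

Take $Y=\hat\psi+\hat S^{1/2}(V+\sqrt{\varepsilon/2}\,N)$ and $S=(1+\varepsilon)\hat S$. Apply (S2) to the five probabilities, and expand the translations to third order. The $L^1$ remainder is $O(q\rho^4)=O(1/(n\varepsilon))$.

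By (S3), the first and third moments of $V$ cancel the term of order $n^{-1/2}$ in the expansion of $W_0$. What remains is

$$
\phi_{1+\varepsilon/2}+\frac\varepsilon4D^2\phi_{1+\varepsilon/2}+O(\varepsilon n^{-1/2}+n^{-1})=\phi_{1+\varepsilon}+O(\varepsilon^2)
$$

in $L^1$. Since $\varepsilon^2\le a^3/(n\varepsilon)$, the error is $O(1/(n\varepsilon))$ by (S6).

If $\varepsilon<A/\sqrt n$, use the estimate $Y$ constructed for the value $A/\sqrt n$, together with $S=\hat S$. The mismatch in variance adds $O(n^{-1/2})$, so the total error is $O(n^{-1/2})$. ∎

## S4 Details about lower bounds

For even $d\ge4$, put $B(z)=(1-e^{-z^2/(4d)})^d$. We use functions of the form

$$
F(z)=P_n(z)e^{-z^2/4}+B(z), \tag{S8}
$$

where $P_n$ has degree at most $d$ and bounded coefficients. Such an $F$ is a linear combination, with bounded coefficients, of the constant $1$ and finitely many fixed functions $D^l\phi_s$ with $s\ge2$. Given $0<s_0\le1$, replace each $\phi_s$ by $\phi_{s-s_0}$. This produces a function $f$ with

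$$
E\,f(z+\sqrt{s_0}N)=F(z). \tag{S9}
$$

The norm $\|f'\|_1$ and each norm $\|f^{(l)}\|_\infty$ are bounded uniformly in $n$ and $s_0$.

Take any input with error $\mathcal E$, and work under the joint law of Lemma S3. Let $\mathcal A$ be the event that the sample lies in $\mathcal G$ and $S\le(1+\varepsilon)\hat S$. Its complement has probability at most $\mathcal E$ plus a negligible amount. Integration by parts gives $|Ef(W)-Ef(N)|\le\|f'\|_1\mathcal E$. Therefore, up to a negligible term,

$$
C\mathcal E\ge E\{f(W);\mathcal A\}-Ef(N). \tag{S10}
$$

Let $E^*$ denote expectation given the sample and $(Y,S)$. The randomization does not alter the posterior. On $\mathcal A$,

$$
W=b+\lambda U,\qquad b=\frac{Y-\hat\psi}{S^{1/2}},\qquad\lambda^2=\frac{\tilde v}{nS}\ge1-\varepsilon-\Delta, \tag{S11}
$$

where $b$ and $\lambda>0$ are constants under $E^*$. We shall also use the identity

$$
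\int f(b+\lambda z)D^l\phi_1(z)\,dz=\lambda^lE f^{(l)}(b+\lambda N). \tag{S12}
$$

### S4.1 Proof of Theorem 2(ii)

Choose an interior point $\theta_0$ and $a_1>a$ such that $a_1^3<x_{k+1}\gamma_0^2$. Put $d=2k+2$ and $J=d$. By Lemma 1, some polynomial $P$ of degree at most $k+1$ has $\mathcal L_{a_1,-\gamma_0}(P^2)<0$. For small $c_1>0$, the polynomial $T(y)=P(y)^2+c_1(1+y^d)$ still satisfies $\mathcal L_{a_1,-\gamma_0}(T)<0$.

Let $Q=\exp(-\gamma_0\partial^3/6)T$. It has degree $d$ and a positive leading coefficient, and

$$
\sum_le_l(\gamma_0)Q^{(l)}=T,\qquad E\,Q(\sqrt{a_1}N)=\mathcal L_{a_1,-\gamma_0}(T)<0.
$$

In (S8) and (S9), take $P_n(z)=\tau^dQ(z/\tau)$ and $s_0=1-a_1\tau^2$. Then

$$
Ef(N)=EF(\sqrt{a_1}\,\tau N)=\tau^d\{EQ(\sqrt{a_1}N)+o(1)\}\le-c\tau^d. \tag{S13}
$$

*A pointwise inequality.* There is $c_2>0$ such that, for large $n$,

$$
\sum_{l=0}^{3J}\tau^lb_l'F^{(l)}(z)\ge0\quad\text{for all }z,\qquad\text{whenever }\max_l|b_l'-e_l(\gamma_0)|\le c_2. \tag{S14}
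$$

To see this, first let $|z|\le r_0\le1$ and put $y=z/\tau$. Since $B$ vanishes to order $2d$ at zero, Leibniz's rule gives

$$
\tau^lF^{(l)}(z)=\tau^d\big[Q^{(l)}(y)+O\{(r_0+\tau)(1+y^d)\}\big].
$$

The sum in (S14) is therefore $\tau^d[T(y)+O\{(r_0+\tau+c_2)(1+y^d)\}]$. It is nonnegative if $r_0$ and $c_2$ are small, because $T(y)\ge c_1(1+y^d)$.

Now let $|z|>r_0$. The leading term of $P_n$ is nonnegative and its other coefficients are $O(\tau)$, so $F\ge B-C\tau$ everywhere. The terms with $l\ge1$ are $O(\tau)$. The sum is thus at least $B(r_0)/2-C\tau>0$. This proves (S14).

*The posterior expectation.* By Lemma S3(a), $\Delta=o(\tau^2)$. Hence (S11) gives $\lambda^2\ge s_0$ on $\mathcal A$. By Lemma S3(b), (S9) and (S12),

$$
E^*f(W)=\sum_{l=0}^{3J}\tau^lb_l\lambda^l\,E F^{(l)}\big(b+\sqrt{\lambda^2-s_0}\,N\big)+O(\tau^{3d}).
$$

If $\lambda\le1+c_3$ for a small fixed $c_3$, then (S14) applies with $b_l'=b_l\lambda^l$. It gives $E^*f(W)\ge-C\tau^{3d}$.

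If $\lambda>1+c_3$, we use only that the posterior of $U$ is within $o(1)$ of the standard normal in total variation. Then

$$
E^*f(W)\ge EB\big(b+\sqrt{\lambda^2-s_0}\,N\big)-o(1)>0,
$$

uniformly in $b$ and $\lambda$, because $\lambda^2-s_0\ge c_3$.

Thus $E\{f(W);\mathcal A\}\ge-C\tau^{3d}$. Together with (S10) and (S13), this gives $\mathcal E\ge c\tau^d=cn^{-(k+1)/3}$. ∎

### S4.2 Lower bound in Theorem 1

Choose an interior point $\theta_0$ with $\gamma_0\ne0$, and put $\bar\varepsilon=\varepsilon+n^{-1/2}$. We must show that $\mathcal E\ge c/(n\bar\varepsilon)$. We may assume $\mathcal E\le1/4$, so that $P(\mathcal A)\ge1/2$.

For $0<\rho\le1$, take $d=4$, $s_0=1$ and

$$
P_n(z)=z^4+\operatorname{sgn}(\gamma_0)\rho z^3+\rho^2z^2\ \ge\ \tfrac12(z^4+\rho^2z^2).
$$

Then $Ef(N)=F(0)=0$, $F\ge B$ and $F'''(0)=6\operatorname{sgn}(\gamma_0)\rho$. For $|z|\le3$,

$$
F(z)\ge c(z^4+\rho^2z^2),\qquad|F''(z)|\le C(z^2+\rho^2).
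$$

Put $r=\lambda^2-1$, so that $r\ge-(\varepsilon+\Delta)$, and put $G_l=Ef^{(l)}(b+\lambda N)$. Absorb the translation in Lemma S3(c) into $b$. On $\mathcal A$, (S12) gives

$$
E^*f(W)=G_0+\frac{\hat\gamma\lambda^3G_3}{6\sqrt n}+O(n^{-0.9}).
$$

Suppose first that $|b|\le1$ and $r\le1$. If $r\ge0$, then $G_0=EF(b+\sqrt rN)$. Restricting to $1\le|N|\le2$ and $bN\ge0$ shows that $G_0\ge c(\rho^2b^2+r^2)$. If $r<0$, the heat equation gives $G_0=F(b)+rF''(b)/2+O(r^2)$, and we use $C|r|b^2\le cb^4+C'r^2$. In both cases,

$$
G_0\ge c(\rho^2b^2+r^2)-C\{(\varepsilon+\Delta)\rho^2+(\varepsilon+\Delta)^2\}.
$$

Moreover, $\lambda^3G_3=F'''(0)+O(|b|+|r|)$, and

$$
Cn^{-1/2}(|b|+|r|)\le c(\rho^2b^2+r^2)+C'/(n\rho^2).
$$

Consequently,

$$
E^*f(W)\ge\frac{|\gamma_0|\rho}{2\sqrt n}-C\Big\{(\varepsilon+\Delta)\rho^2+(\varepsilon+\Delta)^2+\frac1{n\rho^2}+n^{-0.9}\Big\}. \tag{S15}
$$

If instead $|b|>1$ or $r>1$, then $G_0\ge c$, because $F\ge B$ and $r\ge-o(1)$. Since $E^*f(W)=G_0+O(n^{-1/2})$, inequality (S15) holds in this case too.

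Average (S15) over $\mathcal A$, and use $E(\Delta^2;\mathcal G)\le C/n$. Choose $\rho=c_4/(\bar\varepsilon\sqrt n)$ with $0<c_4\le1$. Then (S10) gives

$$
C\mathcal E\ge\frac{cc_4-Cc_4^2}{n\bar\varepsilon}-\frac{C\bar\varepsilon^2}{c_4^2}-Cn^{-0.9}.
$$

Fix $c_4$ so small that the first numerator is positive. It follows that $\mathcal E\ge c/(n\bar\varepsilon)$ whenever $n\bar\varepsilon^3\le c_5$, for a small constant $c_5$.

In the remaining range, $1/(n\bar\varepsilon)\le Cn^{-2/3}$. Theorem 2(ii) with $k=1$ then gives $\mathcal E_n(\varepsilon)\ge\mathcal E_n(an^{-1/3})\ge cn^{-2/3}$, which completes the proof. ∎
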